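\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pl}{\mathcal{P}_l}
\newcommand{\T}{\mathrm{T}}

\title{A Short Proof of the Oracle Complexity Bound for\\
Gradient Descent with Local Polynomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical risk minimization (ERM) for strongly convex losses that are smooth in both the parameter and the data. Jadbabaie, Makur, and Shah proved that their LPI-GD algorithm, which estimates gradients by local polynomial regression, reaches accuracy $\epsilon$ with $\tilde{O}((p/\epsilon)^{d/(2\eta)})$ oracle calls. Here $p$ and $d$ are the parameter and data dimensions, and $\eta$ is the H\"older exponent in the data. Most of their proof is spent on the smallest eigenvalue of a Gram matrix. We give a short, self-contained proof of their theorem, for the same algorithm and with the same explicit constant, that needs no eigenvalue estimate. A least squares fit is an orthogonal projection, so it is close to the Taylor polynomial at nearby grid points. Newton's forward difference formula transfers this closeness to the data point. The argument also removes the hypothesis $d \geq 19$. With a coarser grid, it shows that LPI-GD improves on the standard bounds for batch and stochastic gradient descent on $n$ samples when $d = o(\log n/\log\log n)$ and the loss is smooth enough.

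\medskip
\noindent\textbf{Keywords:} Empirical risk minimization $\cdot$ Oracle complexity $\cdot$ Local polynomial regression $\cdot$ Finite differences
\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{empirical risk minimization} (ERM), one is given samples $x^{(1)},\dots,x^{(n)} \in [0,1]^d$ and a loss $f : [0,1]^d \times \R^p \to \R$, and seeks a near-minimizer of
\begin{equation}
\label{eq:erm}
F(\theta) \triangleq \frac{1}{n} \sum_{j=1}^{n} f(x^{(j)};\theta) .
\end{equation}
For smooth and strongly convex losses, \emph{gradient descent} (GD) reaches accuracy $\epsilon$ with $O(n\log(1/\epsilon))$ evaluations of $\nabla_\theta f$ \cite{Nesterov}. Under a second moment condition, \emph{stochastic gradient descent} (SGD) reaches it in expectation with $O(1/\epsilon)$ evaluations \cite{NJLS}. Neither bound uses any regularity of $f$ in $x$.

Jadbabaie, Makur, and Shah \cite{JMS} showed how to profit from such regularity. Their \emph{local polynomial interpolation based gradient descent} (LPI-GD) evaluates $\nabla_\theta f$ only on a grid, and recovers its values at the samples by local least squares. Their main theorem bounds the number of evaluations by $C (p/\epsilon)^{d/(2\eta)} \log(p/\epsilon)$, where $\eta$ measures smoothness in $x$ and $C$ is explicit and independent of $n$. The hard part is the regression error. They control it through the smallest eigenvalue of the regression's Gram matrix. This takes a Cholesky factorization by Legendre polynomials, determinant and trace estimates, a quantitative Riemann sum approximation, and an eigenvalue perturbation inequality, followed by two lemmas on the regression weights.

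We show that all of these steps can be omitted. Our contributions, compared with earlier work in Table~\ref{tab:comparison}, are as follows:
\begin{enumerate}
\item We bound the regression error directly from Taylor's formula and Newton's formula (Theorem~\ref{thm:interp}).
\item We deduce the main theorem of \cite{JMS} with its algorithm, kernels, parameter choices, and constant unchanged (Theorem~\ref{thm:main} and Proposition~\ref{prop:tuning}). We do not need its assumptions that $d \geq 19$ and that the samples avoid the boundary of the cube.
\item The same proof permits a much coarser grid. This extends the comparison with GD and SGD to $d = o(\log n/\log\log n)$ (Proposition~\ref{prop:compare}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{\textbf{Analyses of interpolation-based gradient descent.} The last column gives the data dimensions for which the method is shown to improve on the bounds for GD and SGD.}
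\label{tab:comparison}
\medskip
\begin{tabular}{llll}
\toprule
\textbf{Analysis} & \textbf{Algorithm} & \textbf{Main tool} & \textbf{Range of $d$} \\
\midrule
\cite{JMS} & LPI-GD & Gram matrix eigenvalue bound & $O(\log\log n)$ \\
\cite{LLM} & PPI-GD & Blended interpolants & $O(\log^{\gamma} n)$, $\gamma < 1/2$ \\
This paper & LPI-GD & Newton's formula & $o(\log n/\log\log n)$ \\
\bottomrule
\end{tabular}
\end{table}

The remainder of this section reviews prior work and fixes the setting. Section~\ref{sec:results} states the results. The regression bound is proved in Section~\ref{sec:interp-proofs}, and its consequences for optimization in Section~\ref{sec:conv-proofs}.

\subsection{Related Literature}

The problem, the algorithm, and the reduction of its analysis to a uniform regression bound are due to \cite{JMS}, whose treatment of regression extends the univariate one in \cite[Section 1.6]{Tsybakov}. Our references to \cite{JMS} are to its November 2020 arXiv version. Trimbach, Nguyen, and Uribe \cite{TNU} accelerate LPI-GD, using the regression bound of \cite{JMS} as given. Lee, Lu, and Makur \cite{LLM} replace regression by tensor product interpolation on patches. For integer $\eta$, their algorithm PPI-GD attains the same exponent over a wider range of $d$. Their analysis decomposes the interpolation error recursively along the axes, extending techniques for bicubic splines. It concerns a different estimator, and so does not yield the theorem for LPI-GD.

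Our method is closest to work in approximation theory, where local polynomial regression is called \emph{moving least squares} \cite{Levin}. A \emph{norming inequality} bounds a polynomial by its values on a set of $N$ points. It is well known that such an inequality controls least squares fits on that set, at the price of a factor $\sqrt{N}$. See Calvi and Levenberg \cite{CL} for global fits, and Wendland \cite{Wendland} and Lipman \cite{Lipman} for moving ones. We borrow this principle. In that literature, norming inequalities are usually derived from Markov's inequality for derivatives of polynomials. We observe that on a grid, Newton's classical formula gives one at once with a constant of size $2^{O(\eta)}$, and that LPI-GD can afford both this constant and the factor $\sqrt{N}$. For the optimization step we use, as \cite{JMS} does, the inexact gradient argument of Friedlander and Schmidt \cite[Lemma 2.1]{FS}, and we include its proof.

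\subsection{Notation}

We write $\N = \{1,2,\dots\}$, $\Z_+ = \N \cup \{0\}$, and $[n] = \{1,\dots,n\}$. Logarithms are natural. For $s \in \Z_+^d$ and $z \in \R^d$, put $|s| = \sum_j s_j$, $s! = \prod_j s_j!$, $z^s = \prod_j z_j^{s_j}$, and
\[
\binom{z}{s} = \prod_{j=1}^{d} \prod_{i=0}^{s_j - 1} \frac{z_j - i}{i+1} .
\]
The partial derivative of multi-order $s$ is $\nabla^s$. The space of $d$-variate polynomials of total degree at most $l$ is $\Pl$. There are $\binom{l+d}{d} \leq 2^{l+d}$ multi-indices with $|s| \leq l$.

\subsection{Smoothness Assumptions and Approximate Solutions}
\label{sec:assumptions}

Fix $\eta, L_2 > 0$ and let $l \triangleq \lceil \eta \rceil - 1$, so that $l < \eta \leq l+1$. A function $g : [0,1]^d \to \R$ is \emph{$(\eta,L_2)$-H\"older} if it is $l$ times differentiable and
\[
|\nabla^s g(x) - \nabla^s g(y)| \leq L_2 \|x - y\|_1^{\eta - l} \qquad \text{for all } x,y \in [0,1]^d \text{ and } |s| = l .
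\]
We adopt the three assumptions of \cite{JMS}, with constants $L_1 > \mu > 0$:
\begin{enumerate}
\item \textbf{Smoothness in parameter:} For each $x$, the map $\nabla_\theta f(x;\cdot)$ is $L_1$-Lipschitz in the Euclidean norm.
\item \textbf{Smoothness in data:} For each $\theta$ and $i \in [p]$, the function $\frac{\partial f}{\partial \theta_i}(\cdot\,;\theta)$ is $(\eta,L_2)$-H\"older.
\item \textbf{Strong convexity:} For each $x$, the function $f(x;\cdot)$ is $\mu$-strongly convex.
\end{enumerate}
The condition number is $\sigma \triangleq L_1/\mu$. With $F_* \triangleq \min F$, we call $\theta$ an \emph{$\epsilon$-approximate solution} if $F(\theta) - F_* \leq \epsilon$.

\subsection{Oracle Complexity}

An algorithm sees the samples, but accesses $f$ only through an oracle that maps $(x,\theta) \in [0,1]^d \times \R^p$ to $\nabla_\theta f(x;\theta)$. Its \emph{oracle complexity} $\Gamma$ is the number of calls it needs to produce an $\epsilon$-approximate solution. Other computation is not counted.

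\section{Main Results and Discussion}
\label{sec:results}

From now on we assume that $1 \leq d \leq l$. The corresponding assumption in \cite{JMS} is $19 \leq d \leq l$.

\subsection{Local Polynomial Regression}
\label{sec:lpr}

Let $K : \R \to \R$ be any kernel that vanishes outside $[-1,1]$ and satisfies $0 < b \leq K \leq c$ on $[-1,1]$. Fix a grid $\G_m \triangleq \{1/m, 2/m, \dots, 1\}^d$ and a bandwidth $h \in (0,\frac12)$. For $x \in [0,1]^d$, define a \emph{window} and a weighted Euclidean norm on functions $v$ on that window by
\[
W_x \triangleq \{ y \in \G_m : \|y - x\|_\infty \leq h \}, \qquad
\|v\|_x^2 \triangleq \sum_{y \in W_x} v(y)^2 \prod_{j=1}^{d} K\!\left(\frac{y_j - x_j}{h}\right).
\]
The \emph{local polynomial interpolator} of $g : [0,1]^d \to \R$ is
\begin{equation}
\label{eq:fit}
\hat\phi(x) \triangleq P_x(x), \qquad \text{where } P_x \triangleq \operatorname*{arg\,min}_{P \in \Pl} \|g - P\|_x .
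\end{equation}
This is the estimator of \cite{JMS}. There, $P_x$ is expanded in the basis $y \mapsto ((y-x)/h)^s/s!$, $|s| \leq l$, and its constant coefficient $P_x(x)$ is computed from the normal equations. To match the constants of \cite{JMS}, we set
\[
A \triangleq \frac{110 (2L_2+1) c}{b} .
\]

\begin{theorem}[Uniform Regression Error]
\label{thm:interp}
Let $m \in \N$ and $h \in (0,\frac12)$ satisfy $r \triangleq mh \geq l+1$. Then the minimizer in \eqref{eq:fit} is unique, and every $(\eta,L_2)$-H\"older function $g$ satisfies
\[
\sup_{x \in [0,1]^d} |\hat\phi(x) - g(x)| \leq \left( \frac{A d \, r^{3/2}}{l \, m} \right)^{\!\eta} .
\]
\end{theorem}

Theorem~\ref{thm:interp} is proved in Section~\ref{sec:interp-proofs}. The number $r$ is the radius of the window measured in grid steps.

\subsection{Inexact Gradient Descent using Local Polynomial Interpolation}

\subsubsection{Description of Algorithm}

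We describe LPI-GD in terms of a \emph{tuning} $(r,M)$, which sets the window radius and the scale of the grid. Call a tuning \emph{admissible} if
\begin{equation}
\label{eq:admissible}
r \geq l+1, \qquad M > 2r, \qquad M \geq \frac{A d \, r^{3/2}}{l} .
\end{equation}
Given an accuracy $\epsilon$ and any starting point $\theta^{(0)} \in \R^p$, let
\[
E_0 \triangleq F(\theta^{(0)}) - F_*, \qquad \kappa \triangleq \frac{\sigma}{\sigma - 1}, \qquad R \triangleq \frac{p + 2\mu E_0}{2 \mu \epsilon} .
\]
As in \cite{JMS}, these quantities are treated as known. The algorithm sets
\begin{equation}
\label{eq:parameters}
T = \left\lceil \frac{\log R}{\log \kappa} \right\rceil, \qquad \delta = \kappa^{-T/2}, \qquad m = \big\lceil M \delta^{-1/\eta} \big\rceil, \qquad h = \frac{r}{m} ,
\end{equation}
and repeats the following steps for $t = 1,\dots,T$:
\begin{enumerate}
\item Query $\nabla_\theta f(y;\theta^{(t-1)})$ at all $m^d$ points $y \in \G_m$.
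\item For each $i \in [p]$, form the interpolator $\hat\phi_i$ of $\frac{\partial f}{\partial \theta_i}(\cdot\,;\theta^{(t-1)})$, and put $v^{(t)}_i = \frac1n \sum_{j=1}^n \hat\phi_i(x^{(j)})$.
\item Update $\theta^{(t)} = \theta^{(t-1)} - v^{(t)}/L_1$.
\end{enumerate}
The output is $\theta^{(T)}$. Algorithm~1 of \cite{JMS} is this procedure with the tuning
\begin{equation}
\label{eq:original}
r_0 \triangleq \frac{4 l (3e)^d}{\Lambda}, \qquad M_0 \triangleq \frac{A d (3e)^d}{\Lambda^2} ,
\end{equation}
where $\Lambda = \Lambda(d,l)$ is the number
\begin{equation}
\label{eq:Lambda}
\Lambda \triangleq \left( \frac{\pi d}{8 e^2} \right)^{\! d \nu} \frac{(\nu - 1)^{\nu - 1}}{(l+d)^{3 l e^d \nu}}, \qquad \nu \triangleq \left( \frac{l+d}{d} \right)^{\! d} .
\end{equation}

\subsubsection{Analysis of Algorithm}

In \cite{JMS}, $\Lambda$ is a lower bound on an eigenvalue. We only need it to be small enough that the tuning \eqref{eq:original} satisfies \eqref{eq:admissible}.

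\begin{proposition}[Admissible Tunings]
\label{prop:tuning}
The tuning $(r_0,M_0)$ is admissible. So is $(r_1,M_1) \triangleq (2l, 3Adl)$.
\end{proposition}

Proposition~\ref{prop:tuning} is checked in Section~\ref{sec:proof-tuning}. We can now state the main result.

\begin{theorem}[Oracle Complexity]
\label{thm:main}
Let the assumptions of Section~\ref{sec:assumptions} hold, and let $0 < \epsilon \leq \frac{(L_1 - \mu) p}{2 L_1 \mu}$. For every admissible tuning $(r,M)$, the output of LPI-GD is an $\epsilon$-approximate solution, and
\[
\Gamma(\textup{LPI-GD}) \leq T m^d \leq \frac{\sigma + 2(L_1 - \mu)}{(L_1 - \mu) \log\kappa} \, (2M)^d \left( \frac{p + 2\mu E_0}{\epsilon} \right)^{\! d/(2\eta)} \log\!\left( \frac{p + 2\mu E_0}{2\mu\epsilon} \right) .
\]
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof-main}. For the tuning $(r_0,M_0)$, the constant in front is
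\[
\frac{\sigma + 2(L_1 - \mu)}{(L_1 - \mu) \log\big(\frac{\sigma}{\sigma-1}\big)} \left( \frac{220 (2L_2+1) c}{b} \right)^{\! d} \frac{d^d (3e)^{d^2}}{\Lambda(d,l)^{2d}} ,
\]
which is exactly $C_{\mu,L_1,L_2,b,c}(d,l)$ in \cite{JMS}. This case is therefore the main theorem of that paper, titled ``Oracle Complexity'' there. The other tuning gives the following result, proved in Section~\ref{sec:proof-compare}.

\begin{proposition}[Comparison to GD and SGD]
\label{prop:compare}
Fix $\alpha, \beta > 0$, $\gamma \geq 1$, $\tau > \max\{1, 1/\alpha\}$, and the constants $\mu, L_1, L_2, b, c$. As $n \to \infty$, suppose that $\epsilon = \Theta(n^{-\alpha})$, $p = O(n^\beta)$, $E_0 = O(1)$, $d \leq l \leq \gamma d$, $\eta \geq \tau(\alpha+\beta)d/2$, and $d = o(\log n/\log\log n)$. Then, with the tuning $(r_1,M_1)$,
\[
\Gamma(\textup{LPI-GD}) \leq n^{1/\tau + o(1)} .
\]
In particular, $\Gamma(\textup{LPI-GD})$ is both $o(n \log(1/\epsilon))$ and $o(1/\epsilon)$.
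\end{proposition}

We add three remarks. Firstly, the reason a crude argument suffices is that $\eta > d$. Our proof loses the square root of the number of points in the window, a factor of about $r^{d/2}$. Since the error decays like $m^{-\eta}$, refining the grid by a factor $\sqrt{r}$ pays for this loss. Hence $M$ need only grow like $r^{3/2}$. The original tuning has room for this, because $r_0$ is proportional to $\Lambda^{-1}$ and $M_0$ to $\Lambda^{-2}$.

Secondly, Theorem~\ref{thm:interp} and Proposition~\ref{prop:tuning} also give the ``Supremum Norm Interpolation'' theorem of \cite{JMS}: for $\delta \in (0,1)$, $m \geq M_0 \delta^{-1/\eta}$, and $h = r_0/m$, the regression error is at most $\delta$. The eigenvalue bounds of \cite{JMS} are neither used nor reproved here.

Thirdly, no tuning can take Proposition~\ref{prop:compare} much further. If $m \leq l$, then $\prod_{k=1}^m (y_1 - k/m)$ lies in $\Pl$ and vanishes on $\G_m$, so the fit \eqref{eq:fit} is not unique. A well-defined iteration therefore costs more than $d^d$ calls, which is superpolynomial in $n$ when $d = \omega(\log n/\log\log n)$.

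\section{Proofs for Local Polynomial Interpolation}
\label{sec:interp-proofs}

We first bound a polynomial at $x$ by its values on the window, and then apply this to the difference between the fitted polynomial and the Taylor polynomial.

\subsection{Polynomials on a Window}

\begin{lemma}[Norming Inequality]
\label{lem:newton}
Let $h \in (0,\frac12)$, $mh \geq l+1$, and $x \in [0,1]^d$. Every $Q \in \Pl$ satisfies
\[
|Q(x)| \leq 2^{2l+d} \max_{y \in W_x} |Q(y)| .
\]
Moreover, if $Q$ vanishes on $W_x$, then $Q = 0$.
\end{lemma}

\begin{proof}
In each coordinate $j$, move from $x_j$ to the right if $x_j \leq \frac12$ and to the left otherwise, and take the first $l+1$ multiples of $1/m$ strictly beyond $x_j$. They are within $(l+1)/m \leq h < \frac12$ of $x_j$, so they lie in $(0,1)$, and their Cartesian product lies in $W_x$. Change each coordinate affinely so that these points become $0,1,\dots,l$, in the order they were met. Then $Q$ becomes some $q \in \Pl$, and $x$ becomes some $u \in [-1,0)^d$.

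Let $\Delta_j q(z) = q(z + e_j) - q(z)$, where $e_j$ is the $j$th unit vector, and let $\Delta^s = \prod_j \Delta_j^{s_j}$. Each $\Delta_j$ lowers the total degree. For $z \in \Z_+^d$, the binomial expansion of $q(z) = \big(\prod_j (I + \Delta_j)^{z_j} q\big)(0)$ therefore gives Newton's formula
\[
q(z) = \sum_{|s| \leq l} \binom{z}{s} \Delta^s q(0) .
\]
Both sides are polynomials, so the formula holds for all $z \in \R^d$. Each $\Delta^s q(0)$ is a signed sum of $2^{|s|}$ values of $q$ on $\{0,\dots,l\}^d$, so $|\Delta^s q(0)| \leq 2^l \max_{W_x} |Q|$. This proves the second claim. For the first, take $z = u$. There are at most $2^{l+d}$ terms, and $|\binom{u}{s}| \leq 1$ because $|u_j - i| \leq i+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interp}}

\begin{proof}
Fix $x \in [0,1]^d$. By Lemma~\ref{lem:newton}, $\|\cdot\|_x$ is a norm on $\Pl$. Hence $P_x$ is unique, and it is the orthogonal projection of $g$ onto $\Pl$, with all functions restricted to $W_x$.

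Let $S \in \Pl$ be the Taylor polynomial of $g$ at $x$. Taylor's formula (Appendix~\ref{app:taylor}) gives $|g - S| \leq L_2 (dh)^\eta / l!$ on $W_x$. The polynomial $Q \triangleq P_x - S$ is the projection of $g - S$, so $\|Q\|_x \leq \|g - S\|_x$. The weights in this norm lie in $[b^d, c^d]$, and $|W_x| \leq (2r+1)^d \leq (3r)^d$. Thus
\[
b^{d/2} \max_{W_x} |Q| \leq \|Q\|_x \leq \|g - S\|_x \leq (3rc)^{d/2} \, \frac{L_2 (dh)^\eta}{l!} .
\]
Since $S(x) = g(x)$, Lemma~\ref{lem:newton} yields
\begin{equation}
\label{eq:raw}
|\hat\phi(x) - g(x)| = |Q(x)| \leq 2^{2l+d} \left( \frac{3rc}{b} \right)^{\! d/2} \frac{L_2 (dh)^\eta}{l!} .
\end{equation}
It remains to bound each factor by an $\eta$th power. As $1 \leq d \leq l < \eta \leq l+1$ and $l \leq 2^l$, we have
\begin{gather*}
2^{2l+d} \leq 8^\eta, \qquad \left( \frac{3rc}{b} \right)^{\! d/2} \leq \left( \frac{c\sqrt{3r}}{b} \right)^{\!\eta}, \qquad L_2 \leq (2L_2+1)^\eta, \\
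\frac{1}{l!} \leq \frac{e^l}{l^l} \leq \frac{(2e)^l}{l^{l+1}} \leq \left( \frac{2e}{l} \right)^{\!\eta} .
\end{gather*}
Substitute these bounds and $h = r/m$ into \eqref{eq:raw}, and use $16\sqrt{3}\,e < 110$.
\end{proof}

\section{Proofs of Convergence Analysis}
\label{sec:conv-proofs}

\subsection{Proof of Proposition~\ref{prop:tuning}}
\label{sec:proof-tuning}

\begin{proof}
In \eqref{eq:Lambda}, we have $\pi < 8e^2$, $\nu \geq 2$, and $3le^d - d \geq 7l$. Hence
\[
\Lambda \leq \frac{d^{d\nu} \nu^\nu}{(l+d)^{3 l e^d \nu}} = (l+d)^{-(3 l e^d - d)\nu} \leq 2^{-14 l} .
\]
Since $64 l (3e)^d \leq 2^{6 + l + 4l} \leq 2^{11 l}$, it follows that $64 l (3e)^d \Lambda \leq 1$. The three conditions in \eqref{eq:admissible} now hold, because
\[
r_0 \geq 4l, \qquad \frac{2 r_0}{M_0} = \frac{8 l \Lambda}{A d} < 1, \qquad \frac{A d \, r_0^{3/2}}{l M_0} = \sqrt{64 l (3e)^d \Lambda} \leq 1 .
\]
For $(r_1,M_1)$, they read $2l \geq l+1$, $3Ad > 4$, and $3l \geq \sqrt{8l}$, all of which are true.
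\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

\begin{proof}
The hypothesis on $\epsilon$ says that $\kappa \leq p/(2\mu\epsilon)$, so $1 < \kappa \leq R$. Thus $T \geq 1$ and $\delta < 1$. In particular, $m \geq M > 2r$ and $h < \frac12$. By Theorem~\ref{thm:interp} and \eqref{eq:admissible}, every interpolator formed by the algorithm has error at most $(M/m)^\eta \leq \delta$. Averaging over the samples gives
\begin{equation}
\label{eq:grad-error}
\big\| v^{(t)} - \nabla F(\theta^{(t-1)}) \big\|_2^2 \leq p \delta^2 .
\end{equation}

\emph{Accuracy.} The average $F$ is $\mu$-strongly convex and has an $L_1$-Lipschitz gradient. So, for all $\theta, z \in \R^p$,
\[
\frac{\mu}{2} \|z\|_2^2 \leq F(\theta + z) - F(\theta) - \nabla F(\theta)^\T z \leq \frac{L_1}{2} \|z\|_2^2 .
\]
Minimizing over $z$ in the lower bound for $F(\theta+z)$ gives $\|\nabla F(\theta)\|_2^2 \geq 2\mu (F(\theta) - F_*)$. The upper bound with $z = -v/L_1$ reads
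\[
F(\theta - v/L_1) \leq F(\theta) - \frac{\|\nabla F(\theta)\|_2^2}{2L_1} + \frac{\|v - \nabla F(\theta)\|_2^2}{2L_1} .
\]
With \eqref{eq:grad-error}, these show that $E_t \triangleq F(\theta^{(t)}) - F_*$ obeys $E_t \leq \kappa^{-1} E_{t-1} + p\delta^2/(2L_1)$. Since $\sum_{k \geq 0} \kappa^{-k} = \sigma$ and $\delta^2 = \kappa^{-T} \leq 1/R$, we get
\[
E_T \leq \kappa^{-T} E_0 + \frac{p \delta^2}{2\mu} = \kappa^{-T} R \, \epsilon \leq \epsilon .
\]

\emph{Number of calls.} Put $\zeta \triangleq \kappa/(2\mu) = \sigma/(2(L_1 - \mu))$. From \eqref{eq:parameters} and $\kappa \leq R$,
\[
T \leq \frac{2 \log R}{\log \kappa}, \qquad m \leq 2M \delta^{-1/\eta}, \qquad \delta^{-2} = \kappa^T \leq \kappa R = \zeta \, \frac{p + 2\mu E_0}{\epsilon} .
\]
Also $\zeta^{d/(2\eta)} \leq 1 + \zeta$, because $d/(2\eta) < 1$. Therefore
\[
T m^d \leq \frac{2(1+\zeta)}{\log \kappa} \, (2M)^d \left( \frac{p + 2\mu E_0}{\epsilon} \right)^{\! d/(2\eta)} \log R .
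\]
This is the stated bound, as $2(1+\zeta) = (\sigma + 2(L_1 - \mu))/(L_1 - \mu)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}
\label{sec:proof-compare}

\begin{proof}
Since $\epsilon \to 0$, Theorem~\ref{thm:main} applies for large $n$. The assumption on $d$ gives $(2M_1)^d \leq (6A\gamma d^2)^d = n^{o(1)}$. Next, $(p + 2\mu E_0)/\epsilon = O(n^{\alpha+\beta})$ and $d/(2\eta) \leq 1/(\tau(\alpha+\beta))$, so the remaining factors in the bound contribute $O(n^{1/\tau} \log n)$. The last assertion follows from $1/\tau < \min\{1,\alpha\}$.
\end{proof}

\section{Conclusion}

The oracle complexity bound of \cite{JMS} follows from Taylor's formula, the fact that orthogonal projections do not increase norms, Newton's formula, and the usual recursion for inexact gradient descent. For $l = O(d)$, the same argument allows a grid on which the dimension-dependent constant drops from doubly exponential to $\exp(O(d \log(2d)))$. Reaching $d = \Theta(\log n)$, the target suggested in \cite{JMS}, requires changing the algorithm when $l \geq d$, since the full grid is then too large. Newton's formula reads only $\binom{l+d}{d}$ values in each window, which suggests trying sparser sets of query points.

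\appendix

\section{Taylor Approximation of H\"older Functions}
\label{app:taylor}

For completeness, we recall the standard remainder estimate, which also appears in \cite{JMS}. Let $g$ be $(\eta,L_2)$-H\"older with $l \geq 1$, let $x, y \in [0,1]^d$, and let $S(y) = \sum_{|s| \leq l} \nabla^s g(x) (y-x)^s / s!$. Taylor's theorem with Lagrange remainder of order $l$ provides a point $\xi$ on the segment from $x$ to $y$ such that
\[
g(y) - S(y) = \sum_{|s| = l} \frac{\nabla^s g(\xi) - \nabla^s g(x)}{s!} \, (y-x)^s .
\]
Each numerator is at most $L_2 \|y - x\|_1^{\eta - l}$ in absolute value. By the multinomial theorem, $\sum_{|s| = l} |(y-x)^s|/s! = \|y - x\|_1^l / l!$. Hence $|g(y) - S(y)| \leq L_2 \|y - x\|_1^\eta / l!$. For $y \in W_x$ we have $\|y - x\|_1 \leq dh$, which gives the bound used in the proof of Theorem~\ref{thm:interp}.

\end{document}
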